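# A Short Complexity Proof for Nesterov's Method With Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the complexity theorem of Jensen, Jørgensen, Hansen and Jensen for UPN, an accelerated projected gradient method that estimates the strong convexity parameter $\mu$ and the Lipschitz constant $L$ as it runs. With $Q=L/\mu$, the method returns an $\epsilon$-suboptimal point after $\mathcal O(\sqrt Q\log Q)+\mathcal O(\sqrt Q\log\epsilon^{-1})$ iterations. The proof rests on one inequality for a projected gradient step and applies to the algorithm without modification. Its constants are explicit and depend mildly on the ratio of $L$ to its initial estimate. An example shows that this dependence cannot be removed.

## 1 Introduction

Tomographic reconstruction with smoothed total variation leads to convex problems that are large and ill-conditioned. Nesterov's method [9] suits such problems, since its iteration count grows only with the square root of the condition number. However, it takes $\mu$ and $L$ as input.

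There are several ways around this. Backtracking [1] estimates $L$. Nesterov [10] and Lin and Xiao [8] guess $\mu$ and restart when the gradient map decreases too slowly, and Sujanani and Monteiro [11] use a different test. Their bounds contain a product of two logarithms. Fercoq and Qu [6] obtain a single logarithm by restarting FISTA with a fixed step size, and Benedetti et al. [2] avoid restarts when $L$ and the optimal value are known. The method UPN of Jensen, Jørgensen, Hansen and Jensen [7] estimates both parameters, and their main result, Theorem 6.1, is a bound with a single logarithm.

This paper gives a simpler proof of that theorem. The proof in [7] derives a convergence rate from identities for two auxiliary sequences, and then counts terminating and restarting stages separately. We obtain the rate from one application of the Cauchy–Schwarz inequality, and we count all stages at once. We also cover two points that the argument in [7] passes over: the gradient map may grow between restarts, and backtracking may cause a restart even when the estimate of $\mu$ is already small enough.

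Most of the ingredients are known. Lemma 3.1 is classical, and its use at a convex combination of the iterate and the minimizer follows Beck and Teboulle [1] and Chambolle and Pock [5]; see also [3]. Scaling the potential by the current Lipschitz estimate goes back to [1], and another Lyapunov analysis of monotone backtracking is given in [4]. Lemma 5.1 is a form of the non-blowout property of [8]; compare [2, Lemma 4]. Bounding the length of a stage by the restart test and summing a geometric series is the plan of [7], which we carry out in a form close to [6]. Our contribution is the short computation in Lemma 5.2, the count of restarts in Lemma 6.1, and the example.

Sections 2 and 3 collect the inequalities we need, and Section 4 states the algorithm and the theorem. Sections 5 and 6 contain the proof. The example, which the proof does not use, is in Appendix A.

The norm is Euclidean, $\mathcal Q\subseteq\mathbb R^N$ is a nonempty closed convex set, and $P_{\mathcal Q}$ is the projection onto it. The minimizer of $f$ over $\mathcal Q$ is $x^\star$, and $F=f-f(x^\star)$. A point $x\in\mathcal Q$ is $\epsilon$-suboptimal if $F(x)\le\epsilon$. We write $\log^+=\max\{\log,0\}$. References to [7] concern its arXiv version.

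## 2 Smooth and Strongly Convex Functions

For $0<\mu\le L$, the class $\mathcal F_{\mu,L}$ consists of the continuously differentiable $f:\mathbb R^N\to\mathbb R$ for which

$$
M(x,y)=\frac{f(x)-f(y)-\nabla f(y)^T(x-y)}{\frac12\|x-y\|^2}
$$

lies in $[\mu,L]$ whenever $x\ne y$. We set $M(x,x)=\infty$ and $Q=L/\mu$.

Fix $f\in\mathcal F_{\mu,L}$. For $x\in\mathcal Q$, $\tau\in[0,1]$ and $m\le\mu$, strong convexity along the segment from $x$ to $x^\star$ gives

$$
F\bigl((1-\tau)x+\tau x^\star\bigr)\le(1-\tau)\Bigl(F(x)-\tfrac12m\tau\|x-x^\star\|^2\Bigr). \tag{2.1}
$$

The left side is nonnegative. Taking $m=\mu$ and $\tau\to1$ therefore gives $\frac12\mu\|x-x^\star\|^2\le F(x)$.

## 3 A First-Order Inequality for the Gradient Map

For $y\in\mathbb R^N$ and $\ell>0$, the projected gradient step and the gradient map are

$$
x^+=P_{\mathcal Q}\bigl(y-\ell^{-1}\nabla f(y)\bigr),\qquad G_\ell(y)=\ell(y-x^+).
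$$

We say that $\ell$ is *accepted* at $y$ if $f(x^+)\le h(x^+)$, where

$$
h(u)=f(y)+\nabla f(y)^T(u-y)+\tfrac12\ell\|u-y\|^2 .
$$

Every $\ell\ge L$ is accepted. An accepted $\ell$ is at least $\mu$ unless $x^+=y$.

**Lemma 3.1.** *If $\ell$ is accepted at $y$, then*

$$
F(x^+)+\tfrac12\ell\|x^+-u\|^2\le F(u)+\tfrac12(\ell-\mu)\|y-u\|^2\qquad\text{for all }u\in\mathcal Q. \tag{3.1}
$$

*In particular,*

$$
F(x^+)+\frac{\|G_\ell(y)\|^2}{2\ell}\le F(y)\qquad\text{if }y\in\mathcal Q, \tag{3.2}
$$

$$
F(x^+)\le\frac{\|G_\ell(y)\|^2}{2\mu}. \tag{3.3}
$$

*Proof.* The point $x^+$ minimizes the $\ell$-strongly convex function $h$ over $\mathcal Q$, so $h(x^+)+\frac12\ell\|x^+-u\|^2\le h(u)$. Together with $f(x^+)\le h(x^+)$ and $h(u)\le f(u)+\frac12(\ell-\mu)\|y-u\|^2$, this gives (3.1). The choice $u=y$ gives (3.2). The choice $u=x^\star$ gives $F(x^+)\le G_\ell(y)^Td-\frac12\mu\|d\|^2$ with $d=y-x^\star$, and maximizing over $d$ gives (3.3). ∎

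## 4 The Method and Its Complexity

Fix $\rho_L>1$ and $0<\rho_\mu<1$. The backtracking call $\mathrm{BT}(y,\nu)$ returns $[x^+,\ell]$, where $\ell$ is the first of $\nu,\rho_L\nu,\rho_L^2\nu,\dots$ that is accepted at $y$.

**Algorithm UPN** [7], with input $(x_0,\bar\mu,\bar L,\bar\epsilon)$.

Set $[x_1,L_0]=\mathrm{BT}(x_0,\bar L)$, $y_1=x_1$, $\mu_0=\bar\mu$, $\theta_1=\sqrt{\mu_0/L_0}$ and $g=\|G_{L_0}(x_0)\|$. For $k=1,2,\dots$ do the following.

1. Set $[x_{k+1},L_k]=\mathrm{BT}(y_k,L_{k-1})$ and $[\tilde x_{k+1},\tilde L_{k+1}]=\mathrm{BT}(x_{k+1},L_k)$.
2. If $\|G_{\tilde L_{k+1}}(x_{k+1})\|\le\bar\epsilon$, return $\tilde x_{k+1}$. If $\|G_{L_k}(y_k)\|\le\bar\epsilon$, return $x_{k+1}$.
3. Set $\mu_k=\min\{\mu_{k-1},M(x_k,y_k)\}$ and $q_k=\mu_k/L_k$.
4. Restart with input $(x_{k+1},\rho_\mu\mu_k,L_k,\bar\epsilon)$ unless
$$
\frac{\|G_{\tilde L_{k+1}}(x_{k+1})\|^2}{2\tilde L_{k+1}}\le P_kC_kg^2, \tag{4.1}
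$$
where
$$
P_k=\prod_{i=1}^k(1-\sqrt{q_i}),\qquad C_k=\frac2{\mu_k}-\frac1{2L_0}+\frac{2\gamma_1}{\mu_k^2},\qquad\gamma_1=\frac{\theta_1(\theta_1L_1-\mu_1)}{1-\theta_1}.
$$
5. Let $\theta_{k+1}$ be the positive root $\tau$ of
$$
\theta_k^2+q_k\tau=\tau(\theta_k^2+\tau), \tag{4.2}
$$
and set $y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k)$ with $\beta_k=\theta_k(1-\theta_k)/(\theta_k^2+\theta_{k+1})$.

The algorithm is defined only if $\theta_1\neq1$ at each start, which we assume throughout.

**Theorem 4.1** ([7, Theorem 6.1]). *Let $f\in\mathcal F_{\mu,L}$, $\bar\mu\ge\mu$, $0<\bar L\le L$ and $\bar\epsilon=\sqrt{\mu\epsilon/2}$. Then UPN stops in step 2 and returns an $\epsilon$-suboptimal point. The total number of iterations is*

$$
\mathcal O\bigl(\sqrt Q\log Q\bigr)+\mathcal O\bigl(\sqrt Q\log\epsilon^{-1}\bigr). \tag{4.3}
$$

The constants are left unspecified in [7], where $L$ and the input are treated as fixed. Ours are as follows. Put

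$$
J=\max\bigl\{0,\lfloor\log_2\log_2(\rho_LL/\bar L)\rfloor\bigr\},\qquad K=2\rho_L\rho_\mu^{-J-1}Q,
$$

and let $g_0$ and $\delta$ be the initial values of $g$ and $1-\theta_1$. In the usual case $\theta_1<1$, the number of iterations is at most

$$
\frac{\sqrt K\,(1+\Lambda)}{1-\sqrt{\rho_\mu}},\qquad\text{where }\Lambda=\log^+\frac{8K^4g_0^2}{\delta\bar\epsilon^2}. \tag{4.4}
$$

Since $g_0^2/\bar\epsilon^2=2Q(g_0^2/L)\epsilon^{-1}$, this has the form (4.3). The initial data $g_0^2/L$ and $\delta$ enter only inside the logarithm, as they do in [7]. The ratio $L/\bar L$ enters only through $J$, which is at most $5$ when $\rho_LL/\bar L<2^{64}$. Appendix A shows that (4.3) is false if its leading constant must be independent of $L/\bar L$. The case $\theta_1>1$ is treated in Section 6.3.

## 5 The Convergence Rate

The restarts divide the run into *stages*. A prime marks a quantity of the next stage. After a restart at iteration $k$, the first call of BT repeats the last one, so

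$$
x_1'=\tilde x_{k+1},\qquad L_0'=\tilde L_{k+1},\qquad g'=\|G_{\tilde L_{k+1}}(x_{k+1})\|.
$$

Hence (3.2) gives

$$
F(x_1')\le F(x_{k+1}),\qquad g'^2\le2L_0'F(x_{k+1}). \tag{5.1}
$$

If $g_0=0$, then $x_0=x^\star$ and the method stops in its first iteration, so assume $g_0>0$. The estimates $L_k$ are then nondecreasing over the whole run. They and the $\tilde L_k$ lie in $[\mu,\hat L]$, where $\hat L=\rho_LL$.

**Lemma 5.1.** *In every stage, $g\le\rho_LQg_0$.*

*Proof.* By (4.2), $\theta_k^2\le(\theta_k^2+\theta_{k+1})^2$. Thus both $\theta_k$ and $\theta_k^2$ are at most $\theta_k^2+\theta_{k+1}$, and $|\beta_k|\le1$. Inequality (3.1) with $u=x_k$ gives

$$
\frac{F(x_{k+1})}{L_k}+\tfrac12\|x_{k+1}-x_k\|^2\le W_k:=\frac{F(x_k)}{L_{k-1}}+\tfrac12\|y_k-x_k\|^2 .
$$

The left side is at least $W_{k+1}$ if the stage continues, and at least $W_1'$ if it ends in a restart. So $F(x_{k+1})/L_k$ never exceeds the very first $W_1$, which is at most $g_0^2/(2\mu^2)$ by (3.3). Now (5.1) gives $g'\le\hat Lg_0/\mu$. ∎

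Call a stage *low* if $\mu_0\le\mu/2$. Since $M\ge\mu$, the estimate $\mu_k$ is constant during a low stage.

**Lemma 5.2.** *In a low stage, $F(x_{k+1})\le3(L_k/L_0)\,P_k\,F(x_1)$.*

*Proof.* Translate so that $x^\star=0$, and write $m=\mu_0$. We have $\sqrt{q_k}\le\theta_k<1$ by induction. Indeed, this holds for $k=1$. If it holds for $k$, then the right side of (4.2) minus the left side equals $(1-\sqrt{q_k})(q_k-\theta_k^2)\le0$ at $\tau=\sqrt{q_k}$, and $1-q_k>0$ at $\tau=1$. Hence $\sqrt{q_{k+1}}\le\sqrt{q_k}\le\theta_{k+1}<1$.

Put

$$
u_k=(1-\theta_k)x_k\in\mathcal Q,\qquad V_k=\frac{F(u_k)}{L_{k-1}-m}+\tfrac12\|y_k-u_k\|^2 .
$$

Write $x=x_{k+1}$ and $w=x-u_k$. Since $L_k\ge L_{k-1}$ and $F(u_k)\ge0$, inequality (3.1) with $u=u_k$ gives

$$
F(x)+\tfrac12L_k\|w\|^2\le(L_k-m)V_k. \tag{5.2}
$$

Now write $\theta=\theta_k$, $\tau=\theta_{k+1}$, $q=q_k$ and $s=\theta^2+\tau$. Equation (4.2) says $\theta^2+q\tau=\tau s$, or equivalently $(1-q)\tau=(1-\tau)s$. Therefore

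$$
y_{k+1}-u_{k+1}=\tau x+\frac\theta s(w-\theta x)=\frac{q\tau x+\theta w}s,
$$

and by the Cauchy–Schwarz inequality

$$
(1-q)\|y_{k+1}-u_{k+1}\|^2\le(1-q)\frac{q\tau+\theta^2}{s^2}\bigl(q\tau\|x\|^2+\|w\|^2\bigr)=(1-\tau)\bigl(q\tau\|x\|^2+\|w\|^2\bigr).
$$

Multiply by $L_k/2$ and add (2.1). The terms in $\|x\|^2$ cancel, leaving

$$
(L_k-m)V_{k+1}\le(1-\tau)\Bigl(F(x)+\tfrac12L_k\|w\|^2\Bigr).
$$

By (5.2), $V_{k+1}\le(1-\theta_{k+1})V_k$.

Finally, $(L_0-m)\theta_1^2=m(1-\theta_1^2)$, so (2.1) gives

$$
(L_0-m)V_1\le(1-\theta_1)\Bigl(F(x_1)+\tfrac12m\|x_1\|^2\Bigr)\le\tfrac32(1-\theta_1)F(x_1).
$$

As $L_0-m\ge L_0/2$ and $\theta_i\ge\sqrt{q_i}$, we get $V_k\le3P_kF(x_1)/L_0$. The claim follows from (5.2). ∎

## 6 Complexity Analysis

### 6.1 Restart Count

Because of the factor $L_k/L_0$ in Lemma 5.2, a low stage can end in a restart. Each such restart at least squares a bounded quantity, so there are very few of them.

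**Lemma 6.1.** *At most $J$ low stages end in a restart. Consequently $\mu_k\ge\hat L/K$ throughout the run.*

*Proof.* For each stage put

$$
t=\min\Bigl\{\frac{L_0}\mu,\ \frac{g^2}{2\mu F(x_1)}\Bigr\},
$$

where the second entry is $\infty$ if $F(x_1)=0$. By (3.3), $1\le t\le\hat L/\mu$.

In a low stage, $L_1\ge L_0$ gives $\gamma_1\ge\mu_0$, so $C_k\ge4/\mu_0-1/(2L_0)\ge6/\mu$. Since $F(x_1)\le g^2/(2\mu t)$, Lemma 5.2 yields

$$
F(x_{k+1})\le\frac{L_k}{4tL_0}\,P_kC_kg^2. \tag{6.1}
$$

If (4.1) fails, then $P_kC_kg^2<g'^2/(2L_k)$. By (5.1) and (6.1),

$$
t'\ge\frac{g'^2}{2\mu F(x_{k+1})}\ge4t\,\frac{L_0}\mu\ge t^2 .
$$

Every stage after a low stage is low. Let $\ell\ge\max\{\mu,\bar L\}$ be the value of $L_0$ in the first low stage. After one restart from a low stage we have $t\ge4\ell/\mu$, so after $j\ge1$ of them

$$
\hat L/\mu\ge t\ge(4\ell/\mu)^{2^{j-1}}\ge2^{2^j}\,\bar L/\mu .
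$$

Thus $j\le J$.

The first stage is not low, and a stage that is not low has $\mu_k\ge\min\{\mu_0,\mu\}>\mu/2$. So the first low stage has $\mu_0>\rho_\mu\mu/2$, and every estimate is at least $\rho_\mu^{J+1}\mu/2=\hat L/K$. ∎

### 6.2 Total Complexity

*Proof of Theorem 4.1.* By (3.3), a point returned in step 2 has $F\le\bar\epsilon^2/(2\mu)\le\epsilon$. It remains to count the iterations. Say that iteration $k$ is *passed* if it ends in neither a stop nor a restart. In that case, step 2 and (4.1) give

$$
\bar\epsilon^2<2\hat L\,P_kC_kg^2. \tag{6.2}
$$

Suppose first that $\theta_1<1$ in the first stage. Since $\theta_1$ decreases at each restart, every stage has $q_k<1$ and $\gamma_1\le\hat L/\delta$. Lemma 6.1 then gives $2\hat LC_k\le8K^2/\delta$, and Lemma 5.1 gives $g\le Kg_0$.

Let $m$ be the infimum of the estimates $\mu_k$ in a stage, so that $\hat L/K\le m\le\hat L$. Then $P_k\le\exp(-k\sqrt{m/\hat L})$, and (6.2) forces $k\le\Lambda\sqrt{\hat L/m}$. The stage therefore has at most $(1+\Lambda)\sqrt{\hat L/m}$ iterations.

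The numbers $\sqrt{\hat L/m}$ grow by a factor of at least $\rho_\mu^{-1/2}$ from stage to stage and never exceed $\sqrt K$. So there are finitely many stages, and these numbers sum to at most $\sqrt K/(1-\sqrt{\rho_\mu})$. This proves (4.4).

### 6.3 Large Initial Estimates

The hypotheses also allow $\theta_1>1$ at the start. The lemmas still apply, and only the bounds on $P_k$ and $C_k$ change. Put $B=\bar\mu/\mu$, so that $\theta_1^2\le B$ and $q_k\le B$. Let $\delta$ now be the least value of $\min\{1,|1-\theta_1|\}$ over all stages. It is positive because $\theta_1$ decreases geometrically. Since $\mu_1=\mu_0=\theta_1^2L_0$, we have $|\gamma_1|\le B^{3/2}\hat L/\delta$, and so $2\hat L|C_k|\le9B^{3/2}K^2/\delta$.

If four iterations of a stage are passed, then $q_4<1$. Otherwise $q_1\ge\dots\ge q_4\ge1$, and (6.2) forces both $P_1,\dots,P_4$ and $C_1,\dots,C_4$ to alternate strictly in sign. This is impossible, because $C_k$ is a polynomial of degree at most two in the monotone quantity $1/\mu_k$.

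Hence $|P_k|\le B^{3/2}\exp\bigl(-(k-3)\sqrt{m/\hat L}\bigr)$ for every passed $k\ge4$. By (6.2), a stage has at most

$$
4+\bigl(\Lambda+\log(2B^3)\bigr)\sqrt{\hat L/m}
$$

iterations. There are at most $1+\log(BK)/\log(1/\rho_\mu)$ stages. Since $B=Q\bar\mu/L$, summing as before gives (4.3), with $\bar\mu/L$ as one more constant inside the logarithm. ∎

**Remark 6.1.** Suppose that the right side of (4.1) is multiplied by $L_k/L_0$. By (3.2) and (6.1), no low stage then ends in a restart. Since $L_k/L_0\le K$, the same proof gives (4.4) with $J=0$ and with $K^5$ in place of $K^4$. For this variant the leading constant depends only on $\rho_L$ and $\rho_\mu$.

## 7 Conclusion

The complexity of UPN follows from inequality (3.1). Applied at the current iterate, it bounds the gradient map at every restart. Applied between the iterate and the minimizer, it gives the accelerated rate, which keeps the estimate of $\mu$ from becoming too small. The restart test then bounds the length of every stage, and these bounds form a geometric series.

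## Appendix A. A Test Problem With Unnecessary Restarts

We show that the coefficient of $\sqrt Q\log\epsilon^{-1}$ for the unmodified algorithm cannot be bounded in terms of $\rho_L$ and $\rho_\mu$ alone, even if $\bar\mu=\mu$. The analysis in [7] excludes restarts in this situation. It does so through a relation between consecutive values of $\theta_k^2L_k$, which (4.2) does not preserve when $L_k$ changes.

**Proposition A.1.** *Let $n$ be an integer with $\rho_\mu^n\le\frac12$. There are $\bar L\in[4,5]$, $L\ge\bar L$ and $f\in\mathcal F_{1,L}$ on $\mathcal Q=\mathbb R^{n+1}$ such that the iteration count $T(\epsilon)$ of UPN, with $x_0=(1,\dots,1)$, $\bar\mu=1$ and $\bar\epsilon=\sqrt{\epsilon/2}$, satisfies*

$$
\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\sqrt Q\log\epsilon^{-1}}\ge\tfrac14\rho_\mu^{-n/2}.
$$

*Proof.* Fix $\bar L\in[4,5]$ outside a null set specified below, and ignore step 2 for the moment. With $x=(\xi_1,\dots,\xi_{n+1})$, consider the functions

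$$
f_j(x)=\tfrac12\|x\|^2+\tfrac12\sum_{i=1}^jc_i\max\{b_i-\xi_i,0\}^2,\qquad0<c_1<c_2<\cdots .
$$

For each of them the gradient map is the gradient, and $\mu_k=\mu_0\le1$ in every stage. Test (4.1) holds at $k=1$: its left side is at most $F(x_2)\le F(x_1)\le g^2/2$, while $P_1\ge\frac12$ and $C_1\ge1$. Thus the call producing $\tilde x_2$ has no effect on the run.

*Forcing the restarts.* Suppose that the first $j<n$ stages on $f_j$ all restart at $k=2$. Follow the points $x_0,x_1,x_2,y_2,x_3=x_0',\dots$ up to $y_2$ of stage $j+1$. Along this chain $\xi_{j+1}$ is positive and strictly decreasing, because all Lipschitz estimates are at least $4$ and $0<\beta_1\le1$. The same holds for $\xi_{n+1}$.

Choose $b_{j+1}$ strictly between the last two values of $\xi_{j+1}$, and let $d>0$ be its distance from the last one. The new term in $f_{j+1}$ is nonnegative and vanishes near all earlier points of the chain. Accepted steps of the chain remain accepted and rejected trials remain rejected, so the chain is the same for $f_{j+1}$.

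Put $\sigma=\sqrt{\rho_L}$, $\ell=\bar L\rho_L^p$ and $c=c_{j+1}=\ell/\sigma-1$, and let the integer $p$ tend to infinity. By (3.2), any value accepted at $y_2$ is at least

$$
\frac{\|\nabla f_{j+1}(y_2)\|^2}{2f_{j+1}(y_2)}=(1+o(1))\,c>\ell/\rho_L .
$$

On the other hand, $\ell$ exceeds the Lipschitz constant $1+c$. Hence $L_2=\tilde L_3=\ell$, and at $x_3$ we have $b_{j+1}-\xi_{j+1}\to(1-1/\sigma)d>0$. The left side of (4.1) therefore tends to infinity, while the right side stays bounded. For large $p$, stage $j+1$ also restarts at $k=2$.

*The last stage.* Take $f=f_n$, so that $Q=L=1+c_n$. Stage $n+1$ has the constant estimates $m=\rho_\mu^n$ and $\ell=\sigma L$. By (3.2) and (6.1) it never restarts. It has $\theta_k=\theta=\sqrt{m/\ell}$ and $\beta_k=\beta=(1-\theta)/(1+\theta)$. With $a=1-1/\ell$, the last coordinate $s_k$ of $x_k$ satisfies

$$
s_1>0,\qquad s_2=as_1,\qquad s_{k+1}=a\bigl((1+\beta)s_k-\beta s_{k-1}\bigr)\quad(k\ge2).
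$$

Thus $s_k=Ar^k\sin(k\omega+\varphi)$ with $A\ne0$, where $\omega,\varphi\in(0,\pi/2)$ and

$$
r^2=a\beta,\qquad\sin^2\omega=\frac{1-m}{\ell-m},\qquad\tan\varphi=\frac{r\sin\omega}{1-r\cos\omega}.
$$

Since $-\log r=\theta+\mathcal O(1/\ell)$, we may take the last $p$ so large that $r\ge e^{-2\theta}$.

The angles are analytic functions of $\ell>1$, and $d\omega/d\ell\neq0$. On any compact interval, the set of $\ell$ with $|\sin(k\omega+\varphi)|<k^{-2}$ therefore has measure $\mathcal O(k^{-2})$. For each $k$ the zeros form a null set, since $s_k/s_1$ is analytic in $\ell$ and tends to $1$ as $\ell\to\infty$. By the Borel–Cantelli lemma,

$$
\inf_{k\ge1}k^2|\sin(k\omega+\varphi)|>0
$$

for almost every $\ell$. The exceptional set depends only on $m$, so we can choose $\bar L$ at the outset such that no $\bar L\rho_L^p$ belongs to it.

It follows that $|s_k|\ge A'k^{-2}e^{-2\theta k}$ for some $A'>0$. Now restore step 2. For small $\epsilon$ there is no stop in the first $n$ stages, because $\xi_{n+1}>0$ along the chain. In the last stage, both norms in step 2 are at least $|s_{k+1}|$. A stop at iteration $k$ thus requires

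$$
k\ge(1-o(1))\frac{\log\epsilon^{-1}}{4\theta},
$$

and $1/\theta\ge\rho_\mu^{-n/2}\sqrt Q$. ∎
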